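# The Sparse Hausdorff Moment Problem with Corrupted Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a distribution with $k$ atoms in $[0,1]$ from its first $m$ moments when an adversary has overwritten $e$ of them, at unknown positions. The distribution is determined once $m\ge 2k+2e-1$, but known polynomial-time variants of Prony's method need on the order of $ke$ moments. We give a deterministic polynomial-time algorithm that uses $O(k+e)$ moments, which is optimal up to a constant factor. It assumes nothing about the separation of the atoms, the sizes of the weights, or the positions and sizes of the errors, and it tolerates exponentially small noise in the remaining moments. Consequently, a mixture of $k$ coins can be identified from $O(k+e)$ flips per sampled coin even when $e$ unknown bins of the histogram are arbitrarily distorted.

## 1 Introduction

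**Motivation.** Let $\mathcal P=\sum_{i=1}^k w_i\delta_{\alpha_i}$ be a distribution on $[0,1]$, with moments $\mu_j=\sum_i w_i\alpha_i^j$. Gordon, Mazaheri, Rabani and Schulman [GMRS] showed that Prony's method recovers $\mathcal P$ from $2k$ moments, each known to within $w_{\min}\zeta^{O(k)}$. Here $\zeta$ is the separation of the atoms and $w_{\min}$ is the least weight. This guarantee needs exponential accuracy in every moment, and one wrong value voids it.

Suppose that $e$ of the moments are wrong and we do not know which. How many moments does an efficient algorithm need? The question has three readings.

(i) The moment sequences of $k$-atom distributions form an error-correcting code. We ask whether it can be decoded efficiently at constant rate from a constant fraction of errors.

(ii) The adversary overwrites $e$ antidiagonals of a rank-$k$ Hankel matrix of moments. We ask to restore the matrix without an incoherence assumption.

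(iii) In a mixture of $k$ coins, some head counts may be over-reported or discarded. We ask to identify the mixture without knowing which counts are affected.

**The method.** Subtract a current estimate from the data. What remains is a real exponential sum plus a sparse error. Over a stretch of indices where the sum grows at a steady rate, high-order differences suppress the sum relative to the errors, so a Berlekamp–Welch computation locates the larger errors. A linear program then improves the estimate on that stretch.

The stretch may be much shorter than $e$, in which case the adversary can forge all of it. We therefore accept an update only if it lowers a potential that is computable from the data. The main work is to show that such an update exists until the estimate is accurate.

**Prior work on Prony's method with errors.** Comer, Kaltofen and Pernet [CKP] introduced errors into sparse interpolation. They decode from $2k(2e+1)$ values by a majority vote over blocks. Kaltofen and Pernet [KP] list-decode by searching for an error-free arithmetic progression of $2k$ indices. For $e\le k$ this still needs $\Omega(ke)$ values, since the adversary can corrupt the multiples of a prime between $k$ and $2k$. Kaltofen and Yang [KY] list-decode from $\lfloor 4e/3+2\rfloor k$ values.

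It is also shown in [KP] that for positive real nodes $2k+2e$ values determine the answer. We know of no earlier polynomial-time decoder that comes within a constant factor of this bound, even for positive weights.

**Our result.** We show that **$O(k+e)$ moments suffice for recovery in polynomial time** (Theorem 12). Rational parameters are recovered exactly from noiseless data. In general, Wasserstein error $\varepsilon$ takes time polynomial in $m$ and $\log(1/\varepsilon)$. The decoder does not need to know $k$ or $e$. The central estimates are Lemma 8, which limits cancellation between parts of an exponential sum that grow at different rates, and Lemma 18, which constructs the improving update.

The constant in $O(k+e)$ is very large, and we do not reach the exact threshold $2k+2e-1$. Unlike [CKP, KP, KY], we also need the weights to be nonnegative, as they are in the moment problem.

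**Related work.** Fan and Li [FL] removed the separation assumption of [GMRS], still requiring all moments to be accurate. For nodes on the unit circle, outliers at random positions have been handled when the frequencies are separated [FTWZ] or lie on a grid [CD].

Several of our tools are adapted from earlier work. The error locator is that of Welch and Berlekamp [WB], which Arora and Khot [AK] extended to noisy data by linear programming. Minimizing the next moment to obtain a sparse measure is the Chebyshev–Markov principle [KN], and related alternation arguments appear in [Br]. Applying Nazarov's inequality [Na] to a discrete set by counting zeros follows Friedland and Yomdin [FY]. Our potential is a form of the quantile regression loss [KB], applied to the logarithms of the residuals.

## 2 Corrupted Moments and other Definitions

Logarithms are to base 2, and $\log^+x=\log\max(1,x)$. The elements of $[m]=\{1,\dots,m\}$ are called *positions*. Intervals of positions or slopes are intervals of integers. Throughout, $k\ge1$ and $e\ge0$.

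**Definition 1 (Measures).** A *measure* is a nonnegative, finitely supported measure $\mathcal Q$ on $[0,1]$. Its moments are $\mu_j(\mathcal Q)=\int\alpha^j\,d\mathcal Q$. A *$k$-coin distribution* is a measure of mass 1 with at most $k$ atoms.

**Definition 2 (Corrupted copy).** A vector $y\in\mathbb R^m$ is an *$(e,\xi)$-copy* of $\mathcal P$ if there is a set $E\subseteq[m]$ with $|E|\le e$ such that $|y_j-\mu_j(\mathcal P)|\le\xi$ for all $j\notin E$. Inputs to algorithms are rational.

**Definition 3 (Exponential sum).** An *exponential sum with $K$ nodes* is a function $g(s)=\sum_{i=1}^K b_i\beta_i^s$ with distinct nodes $\beta_i>0$ and real coefficients $b_i\ne0$.

**Definition 4 (Envelope).** An *envelope* is an integer sequence $\psi_1,\dots,\psi_m$ whose slopes $\operatorname{sl}(j)=\psi_{j+1}-\psi_j$ are nondecreasing. Put $\operatorname{sl}(m)=+\infty$, and for an integer $\tau$ let
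$$p_\tau=\min\{j:\operatorname{sl}(j)\ge\tau\}.$$
The slope equals $\tau$ on $[p_\tau,p_{\tau+1})$. For $1<j<m$, the second difference of $\psi$ at $j$ is the number of $\tau$ with $p_\tau=j$.

The information-theoretic threshold is essentially that of [KP].

**Proposition 5.** Every $k$-coin distribution is determined by each of its $(e,0)$-copies if and only if $m\ge2k+2e-1$. *Proof in Appendix A.*

## 3 Properties of Exponential Sums

**Lemma 6.** Let $R\ge1$, and let $g(s)=\sum_i b_i\beta_i^s$ have $d$ nodes, all at most $R$. If $|g(l)|\le\xi$ for $l=0,\dots,d-1$, then every complex $z$ with $|z|\le R$ that is not a node satisfies
$$\Big|\sum_i\frac{b_i}{z-\beta_i}\Big|\le\frac{(4R)^d\,\xi}{\prod_i|z-\beta_i|}.$$
*Proof in Appendix A.*

Fix an exponential sum $g$ with $K$ nodes. We group its nodes by order of magnitude, cutting at points that are not too close to them.

For each integer $\sigma$, choose $z_\sigma\in[\frac34 2^\sigma,2^\sigma]$ to maximize the product of the distances to the nodes in $[2^{\sigma-1},2^{\sigma+1}]$. Every other node is at distance at least $2^{\sigma-2}$ from $z_\sigma$. By Theorem 20, any set $U$ of nodes that contains all those in $[2^{\sigma-1},2^{\sigma+1}]$ satisfies
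$$\prod_{\beta\in U}|z_\sigma-\beta|\ge2^{(\sigma-4)|U|}.\tag{1}$$
In particular, $z_\sigma$ is not a node. *Band $\sigma$* consists of the nodes between $z_\sigma$ and $z_{\sigma+1}$.

Let $\Omega_\sigma=\{z\in\mathbb C: z_\sigma\le|z|\le z_{\sigma+1},\ |\arg z|\le\pi/4\}$. We measure the size of band $\sigma$ at an integer $j$ by
$$M_\sigma(j)=\sup_F\Big|\sum_{\beta_i\in\text{band }\sigma}b_i\beta_i^jF(\beta_i)\Big|,$$
where $F$ ranges over Laurent polynomials with $|F|\le1$ on $\Omega_\sigma$. Taking $F=1$ shows that the band contributes at most $M_\sigma(j)$ to $|g(j)|$. Multiplying $F$ by $z$ or by $1/z$ gives
$$2^{\sigma-1}M_\sigma(j)\le M_\sigma(j+1)\le2^{\sigma+1}M_\sigma(j).\tag{2}$$

Let $g_\sigma$ be the part of $g$ in the five bands $\sigma-2,\dots,\sigma+2$, and let $d_\sigma$ be its number of nodes. These nodes lie in $[2^{\sigma-3},2^{\sigma+3}]$, and $\sum_\sigma d_\sigma=5K$.

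**Lemma 7.** There is an absolute integer constant $c_1\ge1$ with the following property. Let band $\sigma$ be nonempty, and put $d=d_\sigma$. Among any $4d$ integers chosen from a block of $8d$ consecutive integers, there is an $s$ with $M_\sigma(s)\le2^{c_1d}|g_\sigma(s)|$.

*Proof.* By rescaling the nodes and translating $s$, we may assume that $\sigma=0$ and that the block is $\{0,\dots,8d-1\}$. Let $\xi$ be the maximum of $|g_0|$ on the chosen integers. By Theorem 19, $\xi>0$, and each of $g_0\pm2\xi$ has at most $d$ real zeros. Hence $|g_0|<2\xi$ throughout at least $2d$ of the real intervals $[s,s+1)$ with $s$ chosen. Theorem 21 now gives $|g_0|\le2^{O(d)}\xi$ on $[0,8d]$.

On the boundary of $\Omega_0$ we have $\prod|z-\beta_i|\ge2^{-4d}$, the product being over the nodes of $g_0$. On the two arcs this follows from (1), since $|z-\beta|\ge\big||z|-\beta\big|$. On the two straight sides it follows from $|\operatorname{Im}z|\ge1/2$.

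Lemma 6, with $R=8$, therefore bounds $G(z)=\sum b_i/(z-\beta_i)$ by $2^{O(d)}\xi$ on this boundary, the sum again being over the nodes of $g_0$. Since
$$\sum_{\beta_i\in\text{band }0}b_iF(\beta_i)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_0}F(z)G(z)\,dz,$$
we get $M_0(0)\le2^{O(d)}\xi$. By (2), $M_0(s)\le2^{O(d)}\xi$ on the whole block. Take a chosen $s$ that attains $\xi$. ∎

Given an envelope $\psi$, write $\bar M_\sigma(j)=2^{-\psi_j}M_\sigma(j)$. For a nonempty band and $j<m$, (2) becomes
$$2^{\sigma-1-\operatorname{sl}(j)}\le\frac{\bar M_\sigma(j+1)}{\bar M_\sigma(j)}\le2^{\sigma+1-\operatorname{sl}(j)}.\tag{3}$$
Let $K_\tau$ be the number of nodes with $|\log\beta_i-\tau|\le4$, so that $\sum_\tau K_\tau\le9K$.

The next lemma says that if $g$ mostly lies under an envelope, then so does each band. The loss depends only on the number of nodes near the local slope, and not on $K$.

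**Lemma 8.** Let $c_2=720(c_1+1)$. Call a position $j<m$ *regular* if
$$\sum_\sigma\bar M_\sigma(j)\le2^{c_2(1+K_{\operatorname{sl}(j)})}.$$
If $|g(j)|\le2^{\psi_j+2}$ for all $j\in[m]\setminus B$, then at most $c_2(|B|+K)$ positions $j<m$ are irregular.

*Proof.* We may assume $K\ge1$. Assign each position $j$ to a band maximizing $M_\sigma(j)$. Consider a band $\sigma$ to which some position is assigned. Let $J$ be the smallest interval containing the positions assigned to it, and put $d=d_\sigma$ and $T=8(c_1+1)d$.

Band $\sigma$ is largest at both endpoints of $J$. So if $s\in J$ is at distance at least $T$ from both endpoints, (2) gives
$$\sum_{|\sigma'-\sigma|\ge3}M_{\sigma'}(s)\le\sum_{|\sigma'-\sigma|\ge3}2^{-(|\sigma'-\sigma|-2)T}M_\sigma(s)\le2^{-c_1d-1}M_\sigma(s).\tag{4}$$

Split $J$ into three intervals: $J_-$, where $\operatorname{sl}\le\sigma-2$; $J_0$, where $|\operatorname{sl}-\sigma|\le1$; and $J_+$, where $\operatorname{sl}\ge\sigma+2$. Discard a position $j$ assigned to $\sigma$ unless both of the following hold.

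* (a) The interval $[j-3T,j+3T]$ lies in one of $J_-,J_0,J_+$.
* (b) In every interval containing $j$, at most a quarter of the elements belong to $B$.

Condition (a) discards at most $18T$ positions for this band, and so at most $c_2K$ in total. The positions failing (b) are covered by intervals in which $B$ has density above $1/4$. A minimal subcover covers each point at most twice, so there are at most $8|B|$ such positions.

It remains to show that a surviving $j$ is regular. Suppose $j\in J_-\cup J_0$. By (b), the interval $[j+T,j+2T)$ contains at most $T/2$ elements of $B$. It therefore contains a block of $8d$ integers, at least $4d$ of which are outside $B$. Lemma 7 and (4) give an $s\notin B$ in this block with
$$M_\sigma(s)\le2^{c_1d}|g_\sigma(s)|\le2^{c_1d}|g(s)|+\tfrac12M_\sigma(s).$$
Hence $\bar M_\sigma(s)\le2^{c_1d+3}\le2^T$.

On $J_-$, (3) shows that $\bar M_\sigma$ at least doubles at each step to the right, so $\bar M_\sigma(j)\le1$. On $J_0$ it changes by a factor of at most 4 per step, so $\bar M_\sigma(j)\le2^{5T}$, and in this case $d\le K_{\operatorname{sl}(j)}$. For $j\in J_+$, the same argument on $(j-2T,j-T]$ gives $\bar M_\sigma(j)\le1$.

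Finally, the choice of $\sigma$ and (4) give $\sum_{\sigma'}\bar M_{\sigma'}(j)\le6\bar M_\sigma(j)$. So $j$ is regular in all three cases. ∎

We also need a bound on high-order differences. For integers $1\le f\le n/3$, a sequence $u_0,\dots,u_n$ and a polynomial $\Pi$, put
$$\langle u\rangle=\sum_{i=0}^n(-1)^i\binom ni u_i,\qquad\|\Pi\|=\max_{i=0,\dots,n}|\Pi(i)|,\qquad V=(3n/f)^{2f}.$$
Products of polynomials and sequences are taken pointwise. Let $B_l(i)=\binom il$. If $\deg\Pi\le n$, Newton's formula gives
$$\Pi=\sum_{l\le\deg\Pi}\pi_lB_l\qquad\text{with}\qquad|\pi_l|\le2^l\|\Pi\|.\tag{5}$$

**Lemma 9.** Let $j,\tau$ be integers and let $u_i=2^{-\tau i}g(j+i)$. If $\deg\Pi\le2f$, then
$$|\langle\Pi u\rangle|\le V\|\Pi\|\Big(\sum_{\sigma<\tau}M_\sigma(j)+2^{-\tau n}\sum_{\sigma\ge\tau}M_\sigma(j+n)\Big).$$

*Proof.* By (5), $\langle\Pi u\rangle=\sum_ib_i\beta_i^jF(2^{-\tau}\beta_i)$, where
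$$F(z)=\sum_{l\le2f}\pi_l\binom nl(-z)^l(1-z)^{n-l},\qquad\sum_{l\le2f}|\pi_l|\binom nl\le V\|\Pi\|.$$
Let $z\in2^{-\tau}\Omega_\sigma$. If $\sigma<\tau$, then $|z|\le1$ and $|1-z|\le1$, so $|F(z)|\le V\|\Pi\|$. If $\sigma\ge\tau$, then $\operatorname{Re}z\ge1/2$, so $|1-z|\le|z|$ and $|z^{-n}F(z)|\le V\|\Pi\|$. Apply the definition of $M_\sigma(j)$ in the first case and that of $M_\sigma(j+n)$ in the second. ∎

## 4 Fitting Measures and Marking Errors

The decoder has two subroutines. The first fits a sparse measure to given error bars. For an integer $t\ge1$, let $\mathcal G$ be the set of multiples of $2^{-t-2m-1}$ in $(0,1]$. Given widths $\Delta_1,\dots,\Delta_m$, the procedure $\mathrm{Fit}(\Delta)$ solves the following linear program, or reports that it is infeasible:
$$\text{minimize }\mu_{m+1}(\mathcal Q)\text{ over measures }\mathcal Q\text{ on }\mathcal G,\quad\text{subject to }|y_j-\mu_j(\mathcal Q)|\le\Delta_j\text{ for all }j\in[m].$$

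**Lemma 10.** Fit runs in time polynomial in $m$, $t$ and the bit lengths of $y$ and $\Delta$. Suppose $y$ is an $(e,\xi)$-copy of a measure $\mathcal P$ on $\mathcal G$ with at most $k$ atoms, and every $\Delta_j>\xi$. Then any measure returned by Fit has at most $2k+2e+1$ atoms.

*Proof.* The dual program has $2m$ variables $\lambda_j^\pm\ge0$. With $\lambda_j=\lambda_j^+-\lambda_j^-$, its constraints say that
$$H(\alpha)=\alpha^{m+1}+\sum_{j=1}^m\lambda_j\alpha^j$$
is nonnegative on $\mathcal G$. The dual is always feasible. To minimize $H$ on $\mathcal G$, isolate the real roots of $H'$ and test the neighboring grid points and the two ends of the grid. This is a polynomial-time separation procedure, so Theorem 22 gives the running time.

Let an optimal $\mathcal Q$ have $d$ atoms, and let $H$ come from an optimal dual solution. By complementary slackness, $H$ vanishes at these atoms, and
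$$\mu_j(\mathcal Q)=y_j+\operatorname{sign}(\lambda_j)\Delta_j\qquad\text{whenever }\lambda_j\ne0.$$
By Theorem 19, there are positions $j_1<\dots<j_d$ at which the $\lambda_j$ are nonzero and alternate in sign. At each of these outside $E$, the difference $\mu_j(\mathcal Q)-\mu_j(\mathcal P)$ has the sign of $\lambda_j$, because $\Delta_j>\xi$.

At most $2e$ of the $d-1$ consecutive pairs meet $E$. So the function $s\mapsto\mu_s(\mathcal Q)-\mu_s(\mathcal P)$ changes sign at least $d-1-2e$ times. It is an exponential sum with at most $k$ negative coefficients, so it changes sign at most $2k$ times. ∎

The lemma does not require $\mathcal P$ itself to be feasible. This matters because the decoder may impose widths that are too narrow at corrupted positions.

The second subroutine, $\mathrm{Mark}(v,f)$, takes a sequence $v_0,\dots,v_n$ and an integer $1\le f\le n/3$. Among real polynomials $\Lambda$ with $\deg\Lambda\le f$ and $\|\Lambda\|=1$, it finds one minimizing
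$$\max_{0\le l\le f}|\langle\Lambda B_lv\rangle|.$$
It then *marks* the $f$ indices at which $|\Lambda|$ is smallest. This takes $n+1$ linear programs, one for each choice of an index where $\Lambda=1$.

**Lemma 11.** Suppose $v=u+x$, where $x$ has at most $f$ nonzero entries and $|\langle\Pi u\rangle|\le U\|\Pi\|$ whenever $\deg\Pi\le2f$. Then every unmarked index $i$ satisfies
$$|x_i|\le2UV^3\,2^{-\min(i,n-i)}.$$

*Proof.* Each Lagrange basis polynomial for $f+1$ distinct indices has norm at most
$$\max_l\frac{n^f}{l!\,(f-l)!}\le\frac{(2n)^f}{f!}\le(6n/f)^f\le2^{-f-1}V.\tag{6}$$
Interpolating $\Lambda$ at the marked indices together with $i$ therefore gives $1\le V|\Lambda(i)|$.

Some admissible polynomial vanishes on the support of $x$. Since $\|B_l\|\le V$, its objective value is at most $UV$. So the minimizer satisfies $|\langle\Lambda B_lx\rangle|\le2UV$ for all $l\le f$.

Extend $\{i\}\cup\operatorname{supp}x$ to a set of $f+1$ indices, and let $\Pi$ be its Lagrange basis polynomial at $i$. By (5) and (6), $\sum_l|\pi_l|\le V$. Hence
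$$\binom ni|\Lambda(i)x_i|=|\langle\Lambda\Pi x\rangle|\le2UV^2.$$
The claim follows from $|\Lambda(i)|\ge1/V$ and $\binom ni\ge2^{\min(i,n-i)}$. ∎

## 5 Decoding the Source

This section gives the algorithm and the main theorem. The proof that an improving step always exists is in Section 7. Fix the absolute constants
$$C=40000\,c_2,\qquad\Gamma=10^4C,\qquad C_0=1000\,\Gamma.$$

A *state* is a pair $(\psi,\mathcal Q)$ consisting of an envelope and a measure on $\mathcal G$. Its residuals are $r_j=y_j-\mu_j(\mathcal Q)$, and its potential is
$$\Phi(\psi,\mathcal Q)=\sum_{j=1}^m\psi_j+C\sum_{j=1}^m\log^+\frac{|r_j|}{2^{\psi_j}}.$$
The number $2^\Phi$ is rational, so potentials can be compared exactly.

A *range* is an interval of slopes $[\tau_1,\tau_2]\subseteq[\operatorname{sl}(1),\operatorname{sl}(m-1)]$. It determines the positions
$$p=p_{\tau_1},\qquad q=p_{\tau_2+1},\qquad p^+=p_{\tau_1-2},\qquad q^+=p_{\tau_2+3},$$
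and the lengths $N=q-p$ and $N^+=q^+-p^+$. When $N\ge\Gamma$, put
$$a=\lfloor N/1000\rfloor,\qquad f=\lfloor N/\Gamma\rfloor,\qquad I=[p+a,q-a].$$
Let $\operatorname{tent}(j)=\max(0,\min(j-p,q-j))$, and let $\operatorname{dist}(j)$ be the distance from $j$ to $[p^+,q^+]$. The new envelope proposed for this range is
$$\psi'_j=\psi_j-\operatorname{tent}(j)+\max(0,\,6a-\operatorname{dist}(j)).\tag{7}$$
It is much lower than $\psi$ in the middle of $[p,q]$ and slightly higher nearby.

Put $\omega_j=2^{\psi_j+5a-\operatorname{dist}(j)}$. A set $Y\subseteq I$ of marked positions determines the widths
$$\Delta_j=\begin{cases}2^{\psi'_j},&j\in I\setminus Y,\\ \omega_j\big(\lceil|r_j|/\omega_j\rceil+1\big),&\text{otherwise.}\end{cases}\tag{8}$$
In the second case, $|r_j|+\omega_j\le\Delta_j\le|r_j|+2\omega_j$.

**Algorithm 1:** $\mathrm{DecodeMoments}(y,t)$.

Clip each $y_j$ to $[0,1]$, and start from $\psi=0$ and $\mathcal Q=0$. Repeat the following.

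1. If more than $m/C$ positions have $|r_j|\ge2^{\psi_j+1}$, add 1 to every $\psi_j$.
2. Otherwise, if $\min_j\psi_j\le-t$, output $\mathcal Q$ and stop.
3. Otherwise, form candidate states for each range with $N\ge\Gamma$:
   * The first candidate is $(\psi',\mathcal Q)$.
   * If $\tau_1=\tau_2$, let $Y$ be the positions marked by $\mathrm{Mark}\big((2^{-\psi_j}r_j)_{j\in I},f\big)$. The second candidate is $(\psi',\mathrm{Fit}(\Delta))$, provided the program is feasible.

   Move to any candidate that lowers $\Phi$ by at least 1. If there is none, report failure.

**Theorem 12.** Let $\mathcal P$ be a measure with at most $k$ atoms and mass at most 1. Let $m\ge C_0(k+e)$, let $t\ge1$ be an integer, and let $y$ be an $(e,2^{-t-m-1})$-copy of $\mathcal P$. Then Algorithm 1 runs in time polynomial in $m$, $t$ and the bit length of $y$. It outputs a measure $\mathcal Q$ with at most $2k+2e+1$ atoms such that
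$$|\mu_j(\mathcal Q)-\mu_j(\mathcal P)|\le2^{4m-t/2}\qquad\text{for all integers }m\le j\le2m.$$

Thus the output supplies a block of consecutive moments with no corrupted entry.

*Proof.* There are five steps.

1. *Rounding.* Move each atom of $\mathcal P$ up to the nearest point of $\mathcal G$. This changes the $j$th moment by at most $j2^{-t-2m-1}$. Clipping does not increase any error. Until the last line of this proof, and throughout Section 7, $\mathcal P$ denotes the rounded measure. So $y$ is an $(e,\xi)$-copy of $\mathcal P$ with $\xi=2^{-t-m}$.

2. *Invariants.* Initially $\Phi=0$, and each execution of line 1 or line 3 lowers $\Phi$ by at least 1. Line 3 runs only when $\min\psi>-t$, and it lowers each $\psi_j$ by at most $m/2$. Hence every state satisfies
$$\psi_j\ge-t-m,\qquad\sum_j\psi_j\le\Phi\le0.\tag{9}$$
All widths passed to Fit exceed $\xi$. By Lemma 10, $\mathcal Q$ always has at most $2k+2e+1$ atoms. Therefore
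$$g(s)=\mu_s(\mathcal P)-\mu_s(\mathcal Q)$$
is an exponential sum with $K\le4(k+e)$ nodes.

   Suppose the test in line 1 fails, and let $B=E\cup\{j:|r_j|\ge2^{\psi_j+1}\}$. Then $|B|\le e+m/C$, and $|g(j)|\le|r_j|+\xi\le2^{\psi_j+2}$ outside $B$. By Lemma 8, the number of irregular positions is at most
$$m/40000+5c_2(k+e).\tag{10}$$

3. *Progress.* By Lemmas 16–18, every $\psi'$ is an envelope and line 3 never reports failure.

4. *Running time.* By (9), $\Phi\ge-m(t+m)$, so there are at most $m(t+m)+1$ iterations. It also follows from (9) that $|\psi_j|$ and $\log^+|r_j|$ are $O(m(t+m))$. So there are polynomially many ranges, and the widths (8) are dyadic numbers with $O(m(t+m))$ bits. In particular, bit lengths do not compound from one iteration to the next. Each call to Mark or Fit takes polynomial time.

5. *Accuracy.* At termination let $\psi_{j_0}=-t'\le-t$ be the minimum of $\psi$. We claim that the interval $\{j:\psi_j\le-t'/2\}$ has at least $m/32$ elements. Otherwise convexity gives $\psi_j+t'\ge4t'$ whenever $|j-j_0|\ge m/4$. At least $m/3$ positions are that far from $j_0$, so $\sum_j(\psi_j+t')>mt'$, contradicting (9).

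   By (10), this interval contains a regular position $j_1$. There
$$\sum_\sigma M_\sigma(j_1)\le2^{-t/2+c_2(1+K)}\le2^{m-t/2}.$$
All nodes are at most 1, so the bands with $\sigma\ge1$ are empty. By (2), $|g(j)|\le2^{3m-t/2}$ for $j_1\le j\le2m$. Undoing the rounding gives the stated bound. ∎

**Corollary 13.** Let $\mathcal P$ be a $k$-coin distribution and let $m\ge C_0(k+e)$. There is an absolute constant $c$ for which the following hold.

* (a) For $0<\varepsilon<1$, an $(e,(\varepsilon/m)^{cm})$-copy of $\mathcal P$ yields a distribution within Wasserstein distance $\varepsilon$ of $\mathcal P$. The time is polynomial in the input length and $\log(1/\varepsilon)$.
* (b) If all atoms and weights of $\mathcal P$ are fractions with denominators at most $2^\ell$, then an $(e,0)$-copy yields $\mathcal P$ exactly. The time is polynomial in the input length and $\ell$.

*Proof.* (a) Run Algorithm 1. On $(0,1]$, write $\mathcal P-\mathcal Q=\sum_ib_i\delta_{\beta_i}$, a sum of at most $m$ terms. Put $\rho=\varepsilon/(6m)$, and let $u\in[\rho,1]$ be at distance at least $\rho$ from every $\beta_i$. Then
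$$(\mathcal P-\mathcal Q)((u,1])=\frac1{2\pi\mathrm i}\oint z^{-m}\sum_i\frac{b_i\beta_i^m}{z-\beta_i}\,dz,$$
where the contour is the rectangle with corners $u\pm\mathrm i$ and $2\pm\mathrm i$. By Theorem 12 and Lemma 6 with $R=3$, this has absolute value at most $2^{-t/2}(20/\rho)^{2m}$. That is at most $\varepsilon/2$ for some $t=O(m\log(m/\varepsilon))$.

Output the distribution $\tilde{\mathcal P}$ defined by $\tilde{\mathcal P}((u,1])=\min(1,\mathcal Q((u,1]))$ for $u\in[0,1]$. The excluded values of $u$ have total length at most $3m\rho=\varepsilon/2$. Hence the Wasserstein distance, which equals $\int_0^1|(\mathcal P-\tilde{\mathcal P})((u,1])|\,du$, is at most $\varepsilon$.

(b) Take $\varepsilon=2^{-4\ell-4}$. Using continued fractions, round each atom of $\tilde{\mathcal P}$ to the nearest fraction with denominator at most $2^\ell$, and merge equal atoms. Distinct such fractions differ by at least $2^{-2\ell}$, and an optimal coupling moves at most $\sqrt\varepsilon$ mass farther than $\sqrt\varepsilon$. So every weight is now within $\sqrt\varepsilon$ of its true value. Rounding the weights in the same way gives $\mathcal P$. ∎

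For separated atoms, the noise tolerance has the same form as in [GMRS], with $k+e$ in place of $k$.

**Corollary 14.** Let $\zeta\le1/2$, $\gamma\ge1$ and $m=C_0(k+e)$. Let $\mathcal P$ have mass at most 1 and exactly $k$ atoms. Suppose the atoms lie in $[\zeta,1]$, are at least $\zeta$ apart, and have weights at least $w_{\min}$. There is an absolute constant $c$ such that, given these parameters and an $(e,(w_{\min}2^{-\gamma}\zeta^m)^c)$-copy of $\mathcal P$, all atoms and weights can be computed to within $2^{-\gamma}$ in polynomially many arithmetic operations.

*Proof.* The probability distribution proportional to $\alpha^m\,d\mathcal P$ has the same atoms as $\mathcal P$. Its weights are $w_i^*=w_i\alpha_i^m/\mu_m\ge w_{\min}\zeta^m$, and its moments are $\mu_{m+j}/\mu_m$, where $\mu_m\ge w_{\min}\zeta^m$.

Apply Theorem 12 with $t=O(m\log(1/\zeta)+\log(1/w_{\min})+\gamma)$. This gives these moments accurately enough for Theorem 23 to return the $\alpha_i$ and $w_i^*$ to within $2^{-\gamma}\zeta^{c'm}$, for any fixed $c'$. The formula $w_i=\mu_mw_i^*\alpha_i^{-m}$ magnifies errors by at most $\zeta^{-O(m)}$. ∎

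The exponent must grow linearly with $e$. Indeed, the point masses at $\zeta$ and $2\zeta$ have a common $(e,(2\zeta)^{e+1})$-copy for every $m$.

## 6 Implications for Distorted Histograms

Choose coin $i$ with probability $w_i$ and flip it $m$ times. The probability of $j$ heads is
$$h_j=\binom mj\sum_iw_i\alpha_i^j(1-\alpha_i)^{m-j}.$$
Call a distribution $h'$ on $\{0,\dots,m\}$ an *$e$-distortion* of $h$ if, for some unknown $\lambda\in[1/2,2]$, we have $h'_j=\lambda h_j$ for all but $e$ unknown values of $j$. The factor $\lambda$ accounts for renormalization. This model covers inflating some counts, discarding others, and moving mass among the affected bins.

**Corollary 15.** Let $\zeta\le1/2$, $\gamma\ge1$ and $m=C_0(k+e)$. Consider a mixture of exactly $k$ coins with weights at least $w_{\min}$, whose biases lie in $[\zeta,1-\zeta]$ and are at least $\zeta$ apart. From
$$\big(w_{\min}^{-1}\,2^\gamma\,\zeta^{-(k+e)}\big)^{O(1)}\log(2/\delta)$$
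samples of any $e$-distortion of $h$, all biases and weights can be found to within $2^{-\gamma}$ with probability at least $1-\delta$. Once the histogram has been tallied, the number of arithmetic operations is polynomial in $k+e$, $\gamma$, $\log(1/\zeta)$ and $\log(1/w_{\min})$.

*Proof.* Put $\beta_i=\zeta\alpha_i/(1-\alpha_i)$ and $v_i=\lambda w_i(1-\alpha_i)^m/2$. Every undistorted bin satisfies
$$\frac{\zeta^j\,h'_j}{2\binom mj}=\sum_iv_i\beta_i^j.$$
The $\beta_i$ lie in $[\zeta^2,1]$ and are at least $\zeta^2$ apart. The $v_i$ are at least $w_{\min}\zeta^m/4$ and sum to at most 1.

By Hoeffding's inequality, $O(\xi^{-2}\log(m/\delta))$ samples give an $(e,\xi)$-copy of $\sum_iv_i\delta_{\beta_i}$, whose entries we may round to $O(\log(1/\xi))$ bits. Apply Corollary 14. Then recover $\alpha_i=\beta_i/(\zeta+\beta_i)$, and recover $w$ by normalizing the numbers $v_i(1+\beta_i/\zeta)^m=\lambda w_i/2$. These maps magnify errors by at most $\zeta^{-O(m)}$. ∎

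## 7 Analysis

Fix a state at which line 3 of Algorithm 1 is executed, and keep the notation of the proof of Theorem 12. In particular $\min\psi>-t$, so
$$|y_j-\mu_j(\mathcal P)|\le2^{\psi_j-m}\qquad\text{for }j\notin E.\tag{11}$$
We show that some candidate lowers the potential by at least 1.

### 7.1 The change in potential

**Lemma 16.** For every range with $N\ge\Gamma$, the sequence $\psi'$ is an envelope. Suppose also that $N^+\le20N$, that $Y\subseteq I$ has at most $f$ elements, and that a measure $\mathcal Q'$ satisfies $|y_j-\mu_j(\mathcal Q')|\le\Delta_j$ for all $j$. Then
$$\Phi(\psi',\mathcal Q')\le\Phi(\psi,\mathcal Q)-1.$$

*Proof.* The second difference of $\psi'-\psi$ at $j$ is at least minus the number of occurrences of $j$ in the list $p^+,p,q,q^+$. These are the positions $p_\tau$ for four distinct integers $\tau$. By Definition 4, $\psi'$ is convex.

Summing (7) gives
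$$\sum_j(\psi'_j-\psi_j)\le6a(N^++1+6a)-\lfloor N^2/4\rfloor\le-N^2/10.$$

For the other terms of $\Phi$, we use $\log^+(x+x')\le\log^+x+\log(1+x')$ and consider three cases.

* For $j\in I\setminus Y$, the new $\log^+$ term is zero.
* For $j\in Y$, we have $2^{-\psi'_j}\Delta_j\le2^{N/2}(2^{-\psi_j}|r_j|+2)$. The term grows by at most $N$.
* For $j\notin I$, we have $\operatorname{tent}(j)<a$, and so $\psi'_j\ge\psi_j+\max(0,5a-\operatorname{dist}(j))$. With $\theta_j=\min(1,2^{5a-\operatorname{dist}(j)})$, the term grows by at most $\log(1+2\theta_j)\le3\theta_j$.

Since $\sum_j\theta_j\le N^++10a+3\le21N$, the potential changes by at most
$$-N^2/10+C(fN+63N).$$
This is at most $-1$, because $f\le N/\Gamma$ and $N\ge\Gamma=10^4C$. ∎

### 7.2 Choosing the range

Partition $[\operatorname{sl}(1),\operatorname{sl}(m-1)]$ into ranges of two kinds. An *occupied* range is a single slope $\tau$ with $K_\tau>0$. A *vacant* range is a maximal run of slopes with $K_\tau=0$. There are at most $18K+1$ ranges in this partition. The algorithm does not know the partition, but it tries every range.

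**Lemma 17.** Some range in the partition has the following properties.

* (a) $N\ge\Gamma$, $N^+\le20N$ and $|E\cap I|\le f$.
* (b) Fewer than $a$ positions in $[p^+,q^+)$ are irregular.
* (c) Every regular $j\in[p^+,q^+)$ satisfies $\sum_\sigma\bar M_\sigma(j)\le2^a$.

*Proof.* For each range, let $D$ be the number of irregular positions in $[p^+,q^+)$, and let $\kappa=\sum_{\tau=\tau_1-2}^{\tau_2+2}K_\tau$. Give the range the cost
$$N^+/20+2000D+\Gamma\big(1+\kappa+|E\cap[p,q)|\big).$$
Each integer belongs to at most five of the intervals $[\tau_1-2,\tau_2+2]$. By (10) and $K\le4(k+e)$, the costs sum to at most
$$\frac m4+\frac m4+5\cdot10^4c_2(k+e)+\Gamma(63K+1+e)\le\frac m2+260\,\Gamma(k+e)<m-1.$$
The lengths $N$ sum to $m-1$, so some range has cost at most $N$.

This range satisfies (a). It satisfies (b) because $D\le N/2000<a$, and (c) because $c_2(1+\kappa)\le c_2N/\Gamma\le a$. ∎

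### 7.3 Improving the estimate on the range

**Lemma 18.** For the range of Lemma 17, one of the candidates in line 3 lowers $\Phi$ by at least 1.

*Proof.* Write $g=g^{\rm in}+g^{\rm out}$, where $g^{\rm in}$ is the part in bands $\tau_1-1,\dots,\tau_2+1$. Let $\mathcal Q^*$ agree with $\mathcal P$ on the real interval $(z_{\tau_1-1},z_{\tau_2+2})$ and with $\mathcal Q$ elsewhere. This is a nonnegative measure on $\mathcal G$, and
$$y_j-\mu_j(\mathcal Q^*)=r_j-g^{\rm in}(j)=g^{\rm out}(j)+\big(y_j-\mu_j(\mathcal P)\big).\tag{12}$$
We will show that these residuals lie within the widths (8).

By Lemma 17(b), there are regular positions $p'\in[p,p+a)$ and $q'\in[q-a,q)$. Within $[p,q]$, (3) shows that $\bar M_\sigma$ at least halves at each step to the right if $\sigma\le\tau_1-2$. It at least halves at each step to the left if $\sigma\ge\tau_2+2$. Starting from $p'$ and $q'$ respectively, and using Lemma 17(c), we obtain
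$$|g^{\rm out}(j)|\le2^{\psi_j+a}\big(2^{-(j-p')}+2^{-(q'-j)}\big)\le2^{\psi_j+2a+1-\operatorname{tent}(j)}\qquad(j\in I).\tag{13}$$

*Vacant range.* Here $g^{\rm in}=0$ and $\mathcal Q^*=\mathcal Q$. For the analysis, take $Y=E\cap I$. By (11)–(13), $|r_j|\le2^{\psi'_j}$ on $I\setminus Y$. At every other position, $|r_j|\le\Delta_j$ by definition. So Lemma 16 applies to the first candidate $(\psi',\mathcal Q)$.

*Occupied range.* Let $\tau=\tau_1=\tau_2$, and let $Y$ be the set marked by the algorithm.

We first bound $g^{\rm in}$. By (3), the quantity $\sum_{|\sigma-\tau|\le1}\bar M_\sigma(j)$ changes by a factor of at most 16 per step within $[p^+,q^+]$. Every position there is within $a$ steps of a regular position in $[p^+,q^+)$, so the quantity is at most $2^{5a}$ on $[p^+,q^+]$. Beyond this interval the slopes differ from $\tau$ by at least 3, so the quantity at least halves at each step outward. Therefore
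$$|g^{\rm in}(j)|\le\omega_j\qquad\text{for all }j\in[m].$$
By (12), $\mathcal Q^*$ meets the widths at every position outside $I\setminus Y$.

Next we show that errors at unmarked positions of $I$ are small. Index $I$ by $i=j-p-a\in\{0,\dots,n\}$, where $n=N-2a$. The input to Mark is $v=u+x$, where
$$x_i=\begin{cases}2^{-\psi_j}\big(y_j-\mu_j(\mathcal P)\big),&j\in E,\\0,&j\notin E.\end{cases}$$
The vector $x$ has at most $f$ nonzero entries. By (11), $u_i$ differs from $2^{-\psi_j}g(j)$ by at most $2^{-m}$.

Applying (3) from $p'$ and from $q'$ gives
$$\sum_{\sigma<\tau}\bar M_\sigma(p+a)\le2^a,\qquad\sum_{\sigma\ge\tau}\bar M_\sigma(q-a)\le2^{2a}.$$
The envelope is affine with slope $\tau$ on $I$. So for $\deg\Pi\le2f$, Lemma 9 yields
$$|\langle\Pi u\rangle|\le\big(V(2^a+2^{2a})+2^{n-m}\big)\|\Pi\|\le2^{2a+2}V\|\Pi\|.$$

Our choice of $\Gamma$ ensures that $V^4\le(3\Gamma)^{8N/\Gamma}\le2^a$. Also $\min(i,n-i)=\operatorname{tent}(j)-a$. Lemma 11 for $j\in E$, and (11) for $j\notin E$, now give
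$$|y_j-\mu_j(\mathcal P)|\le2^{\psi_j+4a+3-\operatorname{tent}(j)}\qquad(j\in I\setminus Y).$$
Together with (12) and (13), this shows that on $I\setminus Y$,
$$|y_j-\mu_j(\mathcal Q^*)|\le2^{\psi_j+6a-\operatorname{tent}(j)}=\Delta_j.$$

Thus $\mathcal Q^*$ is feasible for $\mathrm{Fit}(\Delta)$. The measure that Fit returns meets the same widths, so Lemma 16 applies to the second candidate. ∎

## Appendix A. Deferred Proofs

*Proof of Proposition 5.* Consider the difference of two distinct $k$-coin distributions. If it has no atom at 0, its moments form an exponential sum with at most $2k$ nodes that vanishes at $s=0$. Otherwise its moments of positive order form a nonzero exponential sum with at most $2k-1$ nodes. In either case Theorem 19 allows at most $2k-2$ zeros in $[m]$. So for $m\ge2k+2e-1$ the two moment vectors differ in more than $2e$ positions, and they have no common $(e,0)$-copy.

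Conversely, take $\beta_1<\dots<\beta_{2k}$ in $(0,1)$ and let $b_i=\prod_{l\ne i}(\beta_i-\beta_l)^{-1}$. The $b_i$ alternate in sign, and $\sum_ib_i\beta_i^j=0$ for $0\le j\le2k-2$. Normalizing the positive and negative parts of $\sum_ib_i\delta_{\beta_i}$ gives two $k$-coin distributions with the same first $2k-2$ moments. If $m\le2k+2e-2$, their moment vectors differ in at most $2e$ positions, so they have a common $(e,0)$-copy. ∎

*Proof of Lemma 6.* Let $A(z)=\prod_i(z-\beta_i)=\sum_hA_hz^h$, so that $|A_h|\le\binom dhR^{d-h}$. Then
$$A(z)\sum_i\frac{b_i}{z-\beta_i}=\sum_ib_i\frac{A(z)-A(\beta_i)}{z-\beta_i}=\sum_{h=1}^dA_h\sum_{l=0}^{h-1}z^{h-1-l}g(l).$$
The right side has absolute value at most $d(2R)^d\xi\le(4R)^d\xi$. ∎

## Appendix B. Useful Theorems

**Theorem 19 (Descartes' rule of signs).** A nonzero exponential sum has at most as many real zeros as there are sign changes among its coefficients, listed in order of increasing node. A nonzero real polynomial has at most as many positive roots as there are sign changes among its coefficients.

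**Theorem 20 (Chebyshev).** On a real interval of length $L$, a monic polynomial of degree $d$ attains absolute value at least $(L/4)^d$.

**Theorem 21 (Turán–Nazarov inequality [Na]).** There is an absolute constant $A$ with the following property. Let $g(s)=\sum_{i=1}^db_i\exp(\lambda_is)$, let $J$ be a bounded real interval, and let $S\subseteq J$ have positive Lebesgue measure. Then
$$\sup_J|g|\le\exp\big(|J|\max_i|\operatorname{Re}\lambda_i|\big)\Big(\frac{A|J|}{|S|}\Big)^{d-1}\sup_S|g|.$$

**Theorem 22 (Ellipsoid method [GLS, Chapter 6]).** Consider a feasible rational linear program in $n$ variables, whose objective and individual constraints have encoding length at most $L$. Suppose a polynomial-time procedure finds a constraint violated by a given rational point whenever one exists. Then in time polynomial in $n$ and $L$ one can decide whether the optimum is finite. If it is, one can compute an optimal solution, together with an optimal solution of the dual program that has polynomially many nonzero entries.

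**Theorem 23 (Stability of Prony's method [GMRS], stated for moments).** There is an absolute constant $c$ with the following property. Let a distribution on $[0,1]$ have exactly $k$ atoms, at least $\zeta\le1/2$ apart and with weights at least $w_{\min}$, and let $\gamma\ge1$. Given these parameters and the first $2k$ moments to within $w_{\min}2^{-\gamma}\zeta^{ck}$, one can compute all atoms and weights to within $2^{-\gamma}$. The number of arithmetic operations is polynomial in $k$, $\gamma$, $\log(1/\zeta)$ and $\log(1/w_{\min})$.
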